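\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\muh}{\widehat{\boldsymbol{\mu}}}

\begin{document}

\title{\bf An Asymptotically Optimal Sample Size Formula for Means of Nonnegative Random Variables with a Variance Bound, at Confidence Levels of 90\% and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit sample size formula for estimating the mean of a nonnegative random variable under a mixed criterion of absolute and relative errors, assuming only that the variance is bounded by a known quadratic function of the mean. With a suitable estimator, the formula is rigorous at every confidence level of at least 90\% and every relative margin of at most $1/3$. Its leading term is exactly the sample size given by the normal approximation, and no estimator can improve on that term as the margins tend to zero in a fixed ratio.
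\end{abstract}

\section{Sample Size Formula}

Counts and other nonnegative quantities are often sampled in order to estimate their mean to a prescribed accuracy. Let $X_1,\dots,X_n$ be i.i.d.\ copies of a random variable $X\ge 0$ with unknown mean $\mu$. Suppose we know only that
\begin{equation}\label{var}
\Var(X)\le V(\mu)=c_0+c_1\mu+c_2\mu^2,
\end{equation}
where $c_0,c_1,c_2\ge0$ are given. A Poisson variable satisfies (\ref{var}) with $V(\mu)=\mu$, and so do many variables with no finite moment of order above two. Given margins of absolute and relative error $\vep_a$ and $\vep_r$, put $\vep(\theta)=\max\{\vep_a,\vep_r\theta\}$. The goal is an estimate within $\vep(\mu)$ of $\mu$ with probability at least $1-\delta$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\delta/2)$. For $\theta>0$ define
\[
S(\theta)=\sum_{i=1}^n\left[1-\exp\left(-\frac{z^2(X_i-\theta)}{n\,\vep(\theta)}\right)\right],
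\qquad \eta=\frac{z^2}{n\vep_r},\qquad \tau=z^2\left(\frac12+\frac54\,\eta\right).
\]
With the convention $\sup\emptyset=0$, our estimator is
\[
\muh=L+\vep(L),\qquad L=\sup\{\theta>0:\ S(\theta)>\tau\}.
\]
The function $S$ is nonincreasing, so $L$ can be found by bisection.

\begin{theorem}\label{main}
Let $\vep_a>0$, $0<\vep_r\le\frac13$ and $0<\delta\le\frac1{10}$. Suppose that
\begin{equation}\label{size}
n\ \ge\ z^2\left[\frac{c_0}{\vep_a^2}+\frac{c_1}{\vep_a\vep_r}+\frac{c_2}{\vep_r^2}\cdot\frac{1+\vep_r}{1-\vep_r}+\frac{10}{\vep_r}\right].
\end{equation}
Then, for every nonnegative $X$ satisfying {\rm(\ref{var})},
\begin{equation}\label{cover}
\Pr\left\{|\muh-\mu|\le\vep_a\ \text{ or }\ |\muh-\mu|\le\vep_r\mu\right\}\ge1-\delta .
\end{equation}
In fact, each of the events $\muh>\mu+\vep(\mu)$ and $\muh<\mu-\vep(\mu)$ has probability at most $\delta/2$. If $c_0=c_1=0$, the same holds for $\vep_a=0$, with the first two terms of {\rm(\ref{size})} omitted.
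\end{theorem}

The leading term of (\ref{size}) is the best possible.

\begin{theorem}\label{opt}
Fix $0<\delta\le\frac1{10}$ and $(c_0,c_1,c_2)\ne(0,0,0)$. Let $n^*$ be the least fixed sample size for which some estimator, possibly randomized, satisfies {\rm(\ref{cover})} for all nonnegative $X$ obeying {\rm(\ref{var})}. As $\vep_r\to0$ with $\vep_a/\vep_r$ fixed, the ratio of $n^*$ to the right side of {\rm(\ref{size})} tends to $1$. Here $\vep_a=0$ is allowed if $c_0=c_1=0$.

For $V(\mu)=\mu$, the ratio tends to $1$ as $\vep_a,\vep_r\to0$ in any manner, and this remains true if $X$ is known to be Poisson.
\end{theorem}

For Poisson variables, Chen \cite{Chen} used the Chernoff bound to show that the sample mean meets the mixed criterion when
\[
n>\frac{\vep_r}{\vep_a}\cdot\frac{\ln(2/\delta)}{(1+\vep_r)\ln(1+\vep_r)-\vep_r},
\]
which is at least $2\ln(2/\delta)/(\vep_a\vep_r)$. This was proposed as a rigorous substitute for the normal approximation, which suggests $z^2/(\vep_a\vep_r)$. Exact Poisson sample sizes for the sample mean can be computed by the method of \cite{Chen2}. Theorem \ref{main} shows that
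\[
n\ge\frac{z^2(1+10\,\vep_a)}{\vep_a\vep_r}
\]
is enough for every nonnegative variable whose variance is at most its mean. For $\vep_a=0.01$, $\vep_r=0.1$ and $\delta=0.05$, Chen's formula gives $7620$, ours gives $4226$, and the normal approximation gives $3842$. By Theorem \ref{opt}, the Poisson assumption saves nothing to first order.

Two other cases of Theorem \ref{main} are worth recording, again for $\delta\le\frac1{10}$. If $\Var(X)\le\sigma^2$ and $\mu\le B$, an absolute error $\vep\le B/3$ is guaranteed by $n\ge z^2(\sigma^2/\vep^2+10B/\vep)$. If $\Var(X)\le c\mu^2$, as in approximate counting and importance sampling, a relative error $\vep$ requires $(1+o(1))\,cz^2/\vep^2$ samples, and this many suffice.

Under a variance bound $\sigma^2$ alone, the sample mean can need of the order of $\sigma^2/(\delta\vep^2)$ observations. Catoni \cite{Catoni} constructed an M-estimator for which about $2\ln(2/\delta)\,\sigma^2/\vep^2$ suffice, and observed that normal data force $z^2\sigma^2/\vep^2$. Huber \cite{Huber} obtained corresponding bounds for relative error, Lee and Valiant \cite{LV} removed the need to know $\sigma$, and van Parys and Zwart \cite{PZ} treated other moment classes. For bounded variance, these upper bounds meet the normal lower bound only as $\delta\to0$. At confidence 95\% the coefficients $2\ln(2/\delta)$ and $z^2$ are $7.38$ and $3.84$, and at 90\% they are $5.99$ and $2.71$.

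Another line of work gives finite-sample valid intervals whose width approaches the normal width at each fixed distribution, for bounded variables \cite{Ming} or under a moment bound of order above two \cite{RM}; see also \cite{ZD} for tests of a nonnegative mean. To choose $n$ in advance one needs a guarantee that is uniform over the class. Theorems \ref{main} and \ref{opt} provide it and close the gap above for nonnegative variables at all levels from 90\% upward. We make no claim for lower levels, or for variables that are unbounded below.

Our estimator belongs to the same family as Catoni's, but its influence function $1-e^{-u}$ is asymmetric. It is a form of the log-sum-exponential mean, which has been used for heavy-tailed data in \cite{LSE}. The asymmetry turns the positive skewness of the data into a gain that pays for the errors of the normal approximation, including those due to discreteness. To bound these errors we write a tail probability as an integral over exponential tilts, by an identity of Margulis--Russo type \cite{Russo}. Integration over a parameter was used by Zubkov and Serov \cite{ZS} to compare binomial and normal tails. Lemma \ref{over} below is in the spirit of Lorden's overshoot bound \cite{Lorden}, and its proof uses the zero-bias density of Goldstein and Reinert \cite{GR}.

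\section{Proof of Theorem 1}

The proof rests on seven lemmas. The hypotheses of the theorem imply
\begin{equation}\label{stand}
z^2\ge2.7,\qquad 0<\eta\le\frac1{10},\qquad \frac{z^2}{n}\le\frac{\eta}{3},
\end{equation}
and we assume (\ref{stand}) throughout this section. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

In the first three lemmas, $\xi,\xi_1,\dots,\xi_{n+1}$ are i.i.d.\ bounded random variables with mean $0$ and variance $\sigma^2>0$. Put
\[
W'=\sum_{i=1}^{n-1}\xi_i,\qquad W=W'+\xi_n,\qquad K(t)=(n+1)\ln\E e^{t\xi}\ge0,\qquad v=(n+1)\sigma^2,
\]
and
\[
M(x)=\int_0^\infty e^{tx-K(t)}\,dt,\qquad N(x)=\int_0^\infty e^{-tx-K(-t)}\,dt .
\]
Let $\widetilde M$ and $\widetilde N$ be the same functions for $-\xi$. We use the identity
\begin{equation}\label{cov}
\Cov\big(f(\xi),\ind\{\xi>x\}\big)=\E\big[(f(\xi_n)-f(\xi_{n+1}))\ind\{\xi_{n+1}\le x<\xi_n\}\big].
\end{equation}
It shows that $J(w)=-\E[W\ind\{W\le w\}]$ satisfies
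\[
J(w)=n\,\E\big[(\xi_n-\xi_{n+1})\ind\{\xi_{n+1}\le w-W'<\xi_n\}\big].
\]
If $0<\Pr\{W\le w\}<1$, then $J(w)>0$, and we define the law of a random variable $G=G_w$ by
\[
\E f(G)=\frac{n}{J(w)}\,\E\big[(\xi_n-\xi_{n+1})\ind\{\xi_{n+1}\le w-W'<\xi_n\}\,f(W'+\xi_n+\xi_{n+1}-w)\big].
\]
On the event in this formula, the argument of $f$ lies in $(\xi_{n+1},\xi_n]$. Hence any interval that contains the values of $\xi$ also contains those of $G$.

\begin{lemma}\label{odds}
Let $a>0$. If $\Pr\{W>a\}>0$, then, with $G=G_a$,
\[
\frac{\Pr\{W>a\}}{\Pr\{W\le a\}}\le\frac{\E N(a+G)}{\E M(a+G)}.
\]
If $\Pr\{W\le-a\}>0$, then, with $G=G_{-a}$,
\[
\frac{\Pr\{W\le-a\}}{\Pr\{W>-a\}}\le\frac{\E\widetilde N(a-G)}{\E\widetilde M(a-G)}.
\]
\end{lemma}

\begin{proof}
Let $F(t)$ be the probability of $\{W\le w\}$ when the law of each $\xi_i$ is tilted by the factor $e^{t\xi_i}/\E e^{t\xi}$. Then $-F'(t)$ is $n$ times the covariance of $\xi_n$ and $\ind\{\xi_n>w-W'\}$ under the tilted law. Apply (\ref{cov}) under that law, conditionally on $W'$, and then undo the tilt of all $n+1$ variables. This gives
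\[
-F'(t)=J(w)\,\E\exp\big(t(w+G_w)-K(t)\big).
\]
For $w=a$ and $t<0$ we have $1-F(t)\le e^{ta}$, so $F(-\infty)=1$. Hence $1-F(0)=\int_{-\infty}^0(-F')$, while $F(0)\ge\int_0^\infty(-F')$. Dividing proves the first claim. For $w=-a$ and $t>0$ we have $F(t)\le e^{-ta}$, so $F(\infty)=0$, and the second claim follows in the same way.
\end{proof}

\begin{lemma}\label{over}
Suppose that $\xi\ge-h$, and let $\gamma=\E\xi_+^3/\sigma^2$. If $w<0$ and $\Pr\{W\le w\}>0$, then $\E G_w\le\frac32\gamma+3h$.
\end{lemma}

\begin{proof}
The function $p(x)=\sigma^{-2}\E[\xi\ind\{\xi>x\}]$ is a probability density. It vanishes below $-h$, is nondecreasing on $(-\infty,0]$, and is nonincreasing on $[0,\infty)$. Its tail is
\[
Q(x)=\int_x^\infty p=\sigma^{-2}\E[\xi(\xi-x)_+],\qquad\text{and}\qquad\int_0^\infty Q=\frac\gamma2 .
\]
We have $J(x)=n\sigma^2\E p(x-W')$. Taking $f(y)=y^2-xy$ in (\ref{cov}), we also have
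\[
J(w)\,\E G_w=n\sigma^2\,\E C(w-W'),\qquad C(x)=Q(x)-\Pr\{\xi>x\}.
\]
We claim that, for all $x$,
\begin{equation}\label{claim}
C(x)\le(\gamma+2h)\,p(x)+\int_0^\infty Q\big((u-h)_+\big)\,p(x-u)\,du .
\end{equation}

Let $x\ge0$. Integrating $Q(x+u)\ge(Q(x)-up(x))_+$ over $u\ge0$ gives $Q(x)^2\le\gamma p(x)$. The range $0\le u\le x+h$ contributes at least $Q(x)(1-Q(x))$ to the integral in (\ref{claim}). So the right side is at least $Q(x)\ge C(x)$.

Let $x<0$. Then $C(x)\le\Pr\{\xi\le x\}$. Since $\xi_-$ and $\ind\{\xi\le x\}$ are both nonincreasing in $\xi$,
\[
p(x)=\sigma^{-2}\E[\xi_-\ind\{\xi\le x\}]\ge p(0)\Pr\{\xi\le x\}.
\]
Moreover, $1\le Q(0)^2+2(1-Q(0))\le(\gamma+2h)p(0)$. Hence $C(x)\le(\gamma+2h)p(x)$, and (\ref{claim}) is proved.

Put $x=w-W'$ in (\ref{claim}) and take expectations. As $J$ is nondecreasing on $(-\infty,0]$,
\[
J(w)\,\E G_w\le(\gamma+2h)J(w)+\int_0^\infty Q\big((u-h)_+\big)J(w-u)\,du\le\left(\tfrac32\gamma+3h\right)J(w).\qedhere
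\]
\end{proof}

To compare $M$ and $N$ with their normal counterparts, we introduce
\[
R_+=\int_0^\infty e^{zt-t^2/2}dt=\frac{\Phi(z)}{\phi(z)},\qquad
R_-=\int_0^\infty e^{-zt-t^2/2}dt=\frac{\Phi(-z)}{\phi(z)}.
\]
An event has probability at most $\Phi(-z)=\delta/2$ exactly when its odds are at most $R_-/R_+$. Let $T$ have density $e^{zt-t^2/2}/R_+$ on $(0,\infty)$, and put
\[
m_k=\E T^k,\qquad \beta_k=\frac{2m_k}{k!\,m_2z^{k-2}},\qquad
r_j=\frac1{R_-}\int_0^\infty t^j\big(1-e^{-t^2/2}\big)e^{-zt}dt .
\]

\begin{lemma}\label{comp}
Let $s>0$ and $\Delta\ge0$, and let
\[
\lambda_0\ge\left(1-\frac v{s^2}\right)_+,\qquad \lambda_1\ge\frac{(n+1)\E\xi_+^3}{3s^3},\qquad \lambda_2\ge\frac{v^2}{4ns^4}.
\]
Then
\[
\ln\frac{sM(zs+\Delta)}{R_+}\ge\frac{m_1\Delta}{s}+\frac{m_2}2-\E K(T/s),\qquad
\frac{sN(zs+\Delta)}{R_-}\le1+\sum_{j=0}^2r_j\lambda_j .
\]
\end{lemma}

\begin{proof}
We have $sM(zs+\Delta)=R_+\E\exp\big(T\Delta/s+T^2/2-K(T/s)\big)$, so the first bound is Jensen's inequality.

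For $t\ge0$, the inequality $e^{-x}\ge1-x+x^2/2-x_+^3/6$ and the fact that $K\ge0$ give
\[
\E e^{-t\xi}\ge1+\big(\sigma^2t^2/2-t^3\E\xi_+^3/6\big)_+ .
\]
Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, it follows that
\[
K(-t/s)\ge\frac{t^2}2\big(1-\lambda(t)\big),\qquad \lambda(t)=\lambda_0+\lambda_1t+\lambda_2t^2 .
\]
Therefore $e^{-K(-t/s)}\le e^{-t^2/2}+\lambda(t)(1-e^{-t^2/2})$. This holds by convexity if $\lambda(t)\le1$, and because $K\ge0$ otherwise. Multiply by $e^{-zt}$ and integrate.
\end{proof}

\begin{lemma}\label{const}
For $z^2\ge2.7$ the following hold.
\begin{enumerate}
\item[(i)] $m_1\ge\max\{z,1.75\}$, $m_2\ge3.875$ and $zm_2/m_1\le z^2+1$.
\item[(ii)] $\beta_3\le0.517$, and $\beta_k\le0.2361\cdot2^{4-k}$ for $k\ge4$.
\item[(iii)] $r_0\le\min\{0.275,z^{-2}\}$, $r_1\le\frac{3}{z(z^2+2)}$, $r_2\le1$ and $zR_-\ge0.784$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives $m_1=z+\phi(z)/\Phi(z)$ and $m_{k+1}=zm_k+km_{k-1}$ for $k\ge1$. The mean $m_1$ increases with $z$, since its derivative is $\Var(T)$. The ratio $\phi(z)/\Phi(z)$ decreases, and it lies in $(0.108,0.11)$ when $z^2=2.7$. This proves (i), and shows that $zm_2/m_1=z^2+z/m_1\ge3.63$.

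By the Cauchy--Schwarz inequality, $m_k/m_{k-1}$ increases with $k$. Hence, for $k\ge2$,
\[
\frac{\beta_{k+1}}{\beta_k}=\frac{1}{k+1}\left(1+\frac{km_{k-1}}{zm_k}\right)\le\frac{1+k/3.63}{k+1}.
\]
As $\beta_2=1$, this proves (ii).

Let $q=1/R_--z$. Laplace's continued fraction $q=1/(z+2/(z+3/(z+\cdots)))$ gives
\[
\frac{z}{z^2+2}\le q\le\frac{z^2+3}{z(z^2+5)}.
\]
By direct integration, $r_0=q/z$, $r_1=1/z-q(1-z^{-2})$ and $r_2\le2(1+r_0)/z^2$. Also $zR_-=1/(1+r_0)$. These relations yield (iii).
\end{proof}

\begin{lemma}\label{poly}
Let $b_3=0.65$, and let $b_k=0.276\cdot2^{4-k}$ for $k\ge4$. For $1\le u\le2$ and $0\le y<1$,
\[
u(2-u)\Big[y^2+\sum_{k\ge3}b_ku^{k-2}y^k\Big]\le\sum_{k\ge2}\frac{2y^k}{k}.
\]
\end{lemma}

\begin{proof}
Subtract the left side from the right and collect powers of $y$. The maximum of $u^{k-1}(2-u)$ is $\frac2k\,2^{k-1}(1-\frac1k)^{k-1}$, and $(1-\frac1k)^{k-1}\le\frac{27}{64}$ for $k\ge4$. So the coefficients of $y^k$ with $k\ge5$ are positive, and $u^3(2-u)\le\frac{27}{16}$.

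Put $d=u-1$ and $f=1-d-d^2$. The coefficient of $y^2$ is $d^2$. Since $u^2(2-u)=1+df$, the coefficient of $y^3$ is at least $-0.65\,df$. Next,
\[
u^3(2-u)=1+d+f(1-f)\le2-f^2,
\]
because $d\le1-f$. So the coefficient of $y^4$ is at least
\[
\tfrac12-0.276\left[0.385\,(2-f^2)+0.615\cdot\tfrac{27}{16}\right]\ge0.106f^2\ge(0.325f)^2 .
\]
The terms of degree $2$, $3$ and $4$ therefore sum to at least $y^2(d-0.325fy)^2\ge0$.
\end{proof}

The next two lemmas bound the two tails of our statistic. In both, $U,U_1,\dots,U_n$ are i.i.d.\ with $U\ge-\eta$, and
\[
S=\sum_{i=1}^n\big(1-e^{-U_i}\big),\qquad h_0=e^\eta-1\le1.06\,\eta .
\]

\begin{lemma}\label{upper}
If $\E U=0$ and $n\E U^2\le z^2(1-10\eta)$, then $\Pr\{S>\tau\}\le\Phi(-z)$.
\end{lemma}

\begin{proof}
We may assume that $\Pr\{S>\tau\}>0$, so that $U$ is not constant. Let
\[
Y=1-e^{-U}\in[-h_0,1),\qquad \xi=Y-\E Y,\qquad D=-(n+1)\E Y=(n+1)\E[U-Y].
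\]
Since $0\le U-Y\le e^\eta U^2/2$, we have $0<2D\le(1+\frac1n)e^\eta(1-10\eta)z^2\le z^2$. Define
\[
s=\frac z2+\frac Dz,\qquad u=\frac zs\in[1,2),\qquad \Delta=\frac54z^2\eta-h_0>0 .
\]
Then $2D=s^2u(2-u)\le s^2$.

The event $\{S>\tau\}$ is $\{W>a\}$ with $a=\tau-n\E Y>0$. As $G_a\ge-h_0-\E Y$, we have $a+G_a\ge\tau-h_0+D=zs+\Delta$. By Lemma \ref{odds}, the odds $\Omega$ of this event satisfy
\begin{equation}\label{odds1}
\Omega\le\frac{N(zs+\Delta)}{M(zs+\Delta)}.
\end{equation}

Put $\nu_k=(n+1)\E Y_+^k$ and $v_0=2D-\sum_{k\ge3}2\nu_k/k$. The quantity $2(U-Y)=-2\ln(1-Y)-2Y$ equals $\sum_{k\ge2}2Y^k/k$ when $Y\ge0$, and lies between $Y^2/(1+h_0)$ and $Y^2$ when $Y<0$. Hence
\begin{equation}\label{v0}
v_0\le(n+1)\E Y^2\le(1+h_0)v_0 .
\end{equation}
Use Lemma \ref{poly} on $\{Y\ge0\}$ and the bound $u(2-u)\le1$ on $\{Y<0\}$. This gives $u(2-u)\big[v_0+\sum_{k\ge3}b_ku^{k-2}\nu_k\big]\le2D$, that is,
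\begin{equation}\label{gain}
s^2-v_0\ge\sum_{k\ge3}b_ku^{k-2}\nu_k\ge0 .
\end{equation}

For $t\ge0$,
\[
K(t)\le(n+1)\E[e^{tY}-1-tY]\le(1+h_0)\frac{v_0t^2}2+\sum_{k\ge3}\frac{\nu_kt^k}{k!},
\]
and so
\[
\E K(T/s)\le\frac{m_2}{2s^2}\Big[v_0+\sum_{k\ge3}\beta_ku^{k-2}\nu_k\Big]+\frac{m_2h_0}2 .
\]
By (\ref{v0}), (\ref{gain}) and $D\le s^2/2$, we have $v_0-s^4/(4n)\le v\le1.11s^2$. By convexity, $\xi_+^3\le Y_+^3+3|\E Y|\,\xi^2$, so $(n+1)\E\xi_+^3\le\nu_3+3vD/n$. In Lemma \ref{comp} we may therefore take
\[
\lambda_0=1-\frac{v_0}{s^2}+\frac{z^2}{4n},\qquad \lambda_1=\frac{\nu_3}{3s^3}+\frac{0.56z}{n},\qquad \lambda_2=\frac{0.31}{n}.
\]
By Lemma \ref{const}(iii), the three terms with denominator $n$ contribute at most $(0.25+0.36+0.31)/n<1/n$ to $\sum_jr_j\lambda_j$. Thus (\ref{odds1}) and Lemma \ref{comp} give
\begin{align*}
\ln\frac{\Omega R_+}{R_-}\le{}&-\frac{m_2}{2s^2}\bigg[\Big(1-\frac{2r_0}{m_2}\Big)(s^2-v_0)-\frac{2r_1}{3zm_2}\,u\nu_3-\sum_{k\ge3}\beta_ku^{k-2}\nu_k\bigg]\\
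&+\bigg[\frac1n+\frac{m_2h_0}2-\frac{m_1\Delta}{s}\bigg].
\end{align*}

By Lemma \ref{const}, $1-2r_0/m_2\ge0.858$ and $2r_1/(3zm_2)\le0.0407$. Also $0.858\,b_3\ge\beta_3+0.0407$, and $0.858\,b_k\ge\beta_k$ for $k\ge4$. So the first bracket is nonnegative by (\ref{gain}).

By Lemma \ref{const}(i) and $s\le z$, the second bracket is at most
\[
\frac{m_1}{z}\left[\frac1n+\frac{(z^2+3)h_0}2-\frac54z^2\eta\right].
\]
By (\ref{stand}), the first two terms here are at most $0.05z^2\eta$ and $1.12z^2\eta$, so the expression is negative. Hence $\Omega\le R_-/R_+$.
\end{proof}

\begin{lemma}\label{lower}
Let $1\le\rho\le2$. If $n\E U=z^2(1+\rho)$ and $n\Var(U)\le z^2\rho(1-10\eta)$, then $\Pr\{S\le\tau\}\le\Phi(-z)$.
\end{lemma}

\begin{proof}
By (\ref{stand}), $\E U\le\eta$ and
\begin{equation}\label{drift}
n\E[U-U^2]\ge z^2\left[1+10\rho\eta-\tfrac13(1+\rho)^2\eta\right]\ge z^2\left(1+\tfrac{26}3\eta\right).
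\end{equation}
Let $\bar U=\min\{U,\frac12\}$ and $Y=1-e^{-\bar U}\in[-h_0,0.4]$, and define $Y_i$ from $U_i$ in the same way. Then $S\ge\sum_iY_i$ and $\bar U-\bar U^2\ge U-U^2$. Moreover $Y=\bar U-\bar U^2+g(Y)$, where
\begin{equation}\label{g}
g(y)=y+\ln(1-y)+\ln^2(1-y)\ge\left(\tfrac12-h_0\right)y^2+\tfrac23\left(y_+^3+y_+^4\right).
\end{equation}
For $0\le y<1$, this holds because the coefficient of $y^k$ in $g$ is $\big(2\sum_{j=1}^{k-1}j^{-1}-1\big)/k$ for $k\ge2$. For $-h_0\le y<0$, it follows from $\ln(1+|y|)\ge|y|-y^2/2$.

By (\ref{drift}) and (\ref{g}), $n\E Y>\tau$. We may therefore assume that $Y$ is not constant and that $\Pr\{\sum_iY_i\le\tau\}>0$. Since $0<\E Y\le\E U\le\eta$, the variable $\xi=Y-\E Y$ satisfies $\xi_+\le Y_+$ and takes values in $[-h,0.4]$, where $h=2.06\,\eta$. Its variance satisfies $\sigma^2\le e^{2\eta}\Var(U)\le2z^2/n$. Put
\[
\gamma=\frac{\E\xi_+^3}{\sigma^2},\qquad y=\min\left\{\gamma,\tfrac4{15}\right\},\qquad \omega=\tfrac23(y+y^2)<\tfrac14,\qquad a=n\E Y-\tau\le3z^2 .
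\]
It suffices to bound the odds $\Omega$ of the event $\{W\le-a\}$.

By the Cauchy--Schwarz inequality, $\E\xi_+^4\ge\sigma^2\gamma^2$. Hence $n\E g(Y)\ge n\sigma^2(\frac12-h_0+\omega)$. Since $n\sigma^2h_0\le2.12z^2\eta$ and $\sigma^2(\frac12+\omega)\le0.19z^2\eta$, we obtain from (\ref{drift}) that
\begin{equation}\label{a}
a\ge\frac{z^2}2+v\left(\frac12+\omega\right)+5z^2\eta .
\end{equation}
Let $\kappa=1.8y-1.125y^2\le0.4$. Minimizing over $\sqrt v$ gives
\begin{equation}\label{kappa}
\frac{(z-\sqrt v)^2}2+v\omega\ge\frac{z^2\omega}{1+2\omega}\ge\frac{1.8y}{(1+y)^{-1}+4y/3}\ge1.8y\left(1-\frac y3-y^2\right)\ge\kappa .
\end{equation}

Let $G=G_{-a}\in[-h,0.4]$. By Lemma \ref{over} and $G\le0.4$, we have $\E G\le\frac32y+3h$. Also $\Var(G)\le(\E G+h)(0.4-\E G)$. The concave function $x+\frac12(x+h)(0.4-x)$ has, at $x=\frac32y$, value at most $\kappa+0.2h$ and slope in $(0,1.2]$. Consequently
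\begin{equation}\label{G}
\E G+\tfrac12\Var(G)\le\kappa+3.8h\le\kappa+3z^2\eta .
\end{equation}
Define
\[
A=a-\E G,\qquad \Delta=\tfrac12\Var(G)+2z^2\eta,\qquad s=\frac{A-\Delta}{z}.
\]
By (\ref{a}) and (\ref{G}), $zs\ge z^2/2+v(\frac12+\omega)-\kappa$. Together with (\ref{kappa}), $\kappa\le0.4$ and $a\le3z^2$, this gives
\[
s\ge\sqrt v,\qquad 0.35z\le s\le3z .
\]

We now use the second part of Lemma \ref{odds}. By convexity, $\E\widetilde M(a-G)\ge\widetilde M(A)$. Since $K\ge0$, $\E e^{t(G-\E G)}\ge1$ and $a-G\ge0.95$,
\begin{align*}
\E\widetilde N(a-G)-\widetilde N(A)&\le\int_0^\infty e^{-tA}\big(\E e^{t(G-\E G)}-1\big)\,dt\\
&=\E\frac{(G-\E G)^2}{A^2(a-G)}\le\frac{\Var(G)}{0.95z^2s^2}\le\frac{R_-}{s}\cdot\frac{m_1\Var(G)}{2s}.
\end{align*}
The last step uses $0.95z^2m_1R_-\ge0.95\cdot2.7\cdot0.784>2$.

Apply Lemma \ref{comp} to $-\xi\le h$, with $\lambda_0=1-v/s^2$, $\lambda_1=h/(3s)$ and $\lambda_2=1/(4n)$. For $t\ge0$ we have $K(-t)\le v\sum_{k\ge2}h^{k-2}t^k/k!$. As $hz/s\le0.6$, Lemma \ref{const}(ii) gives
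\[
\E K(-T/s)\le\frac{m_2v}{2s^2}\Big[1+\sum_{k\ge3}\beta_k\Big(\frac{hz}s\Big)^{k-2}\Big]\le\frac{m_2v}{2s^2}+\frac{3m_2hz}{8s}.
\]
When these bounds are combined, the terms in $\Var(G)$ cancel, and we are left with
\[
\ln\frac{\Omega R_+}{R_-}\le\Big(r_0-\frac{m_2}2\Big)\Big(1-\frac v{s^2}\Big)+\frac{m_1}{s}\bigg[\frac{r_1h}{3m_1}+\frac{r_2s}{4nm_1}+\frac{3hzm_2}{8m_1}-2z^2\eta\bigg].
\]
The first term is nonpositive. By Lemma \ref{const} and (\ref{stand}), the bracket is at most $\eta\,[0.16+0.1+0.78(z^2+1)-2z^2]<0$. Hence $\Omega\le R_-/R_+$.
\end{proof}

\bigskip

It remains to deduce Theorem \ref{main}. Both $\vep(\theta)$ and $\theta/\vep(\theta)$ are nondecreasing. So $(x-\theta)/\vep(\theta)$ is nonincreasing in $\theta$ for each $x\ge0$, and hence so is $S(\theta)$. As $S(\theta)<0$ for large $\theta$, $L$ is finite. If $\mu=0$, then $L=0$ almost surely and there is nothing to prove. Let $\mu>0$.

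Denote by $H$ the sum of the first three terms in the bracket of (\ref{size}). Then (\ref{size}) states that
\[
\frac{z^2H}{n}\le1-10\eta .
\]
For each $\theta>0$, the variable $U^{(\theta)}=z^2(X-\theta)/(n\vep(\theta))$ is at least $-\eta$, because $X\ge0$. There are two ways for the estimate to fail.

\medskip

Case (i): $\muh>\mu+\vep(\mu)$. Then $L>\mu$, so $S(\mu)>\tau$. By (\ref{var}), $\Var(X)\le H\vep(\mu)^2$. Thus $U^{(\mu)}$ satisfies the hypotheses of Lemma \ref{upper}, and this case has probability at most $\delta/2$.

\medskip

Case (ii): $\muh<\mu-\vep(\mu)$. Since $\muh\ge\vep_a$, this is possible only if there is a $\theta\in(0,\mu)$ with $\theta+\vep(\theta)=\mu-\vep(\mu)$. In that case $L<\theta$, so $S(\theta)\le\tau$. Let $\rho=\vep(\mu)/\vep(\theta)$. From
\[
0\le\vep(\mu)-\vep(\theta)\le\vep_r(\mu-\theta)=\vep_r\big(\vep(\mu)+\vep(\theta)\big)
\]
we get $1\le\rho\le(1+\vep_r)/(1-\vep_r)\le2$. By (\ref{var}), it follows that $\Var(X)\le H\vep(\mu)\vep(\theta)$. Therefore
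\[
n\E U^{(\theta)}=z^2(1+\rho),\qquad n\Var\big(U^{(\theta)}\big)\le z^2\rho\,\frac{z^2H}{n}\le z^2\rho(1-10\eta).
\]
By Lemma \ref{lower}, this case also has probability at most $\delta/2$.

\medskip

The two cases together establish Theorem \ref{main}.

\section{Proof of Theorem 2}

Theorem \ref{main} bounds $n^*$ from above. For the lower bound we use the H\'ajek--Le Cam asymptotic minimax theorem \cite{Hajek} in the following form. If a sequence of experiments indexed by $x\in\mathbb R$ is locally asymptotically normal with unit information, then any estimators $\widehat x$, possibly randomized, satisfy
\begin{equation}\label{lam}
\lim_{B\to\infty}\ \limsup\ \inf_{|x|\le B}\Pr\nolimits_x\{|\widehat x-x|\le r'\}\le2\Phi(r')-1
\end{equation}
for every $r'>0$. This applies to the Poisson laws with means $\Lambda+x\sqrt\Lambda$ as $\Lambda\to\infty$.

Let $\vartheta=\vep_a/\vep_r$ if $\vep_a>0$, and $\vartheta=1$ otherwise. Then $\vep(\vartheta)=\vep_r\vartheta$, and the right side of (\ref{size}) is asymptotic to $z^2V(\vartheta)/(\vep_r\vartheta)^2$. Fix $0<r<r'<z$ and $0<d<V(\vartheta)/\vartheta$. Suppose that, along a sequence $\vep_r\to0$, some estimator $\muh$ satisfies (\ref{cover}) over the whole class with
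\[
n=\left\lfloor\frac{r^2d}{\vartheta\vep_r^2}\right\rfloor .
\]

Put $\Lambda=n\vartheta/d\sim r^2/\vep_r^2$ and $\mu_x=\vartheta(1+x/\sqrt\Lambda)$. Let $X/d$ be Poisson with mean $\mu_x/d$. For $|x|\le B$ and small $\vep_r$, we have $\Var(X)=d\mu_x\le V(\mu_x)$, so $X$ belongs to the class. The sufficient statistic $\sum_iX_i/d$ is Poisson with mean $\Lambda+x\sqrt\Lambda$.

Uniformly in $|x|\le B$, we have $\vep(\mu_x)\sqrt\Lambda/\vartheta\to r$. So eventually $\widehat x=\sqrt\Lambda\,(\muh/\vartheta-1)$ is within $r'$ of $x$ with probability at least $1-\delta=2\Phi(z)-1$. This contradicts (\ref{lam}). Extra observations can always be discarded, so $n^*>r^2d/(\vartheta\vep_r^2)$ for all small $\vep_r$. Letting $r\uparrow z$ and $d\uparrow V(\vartheta)/\vartheta$ proves the first assertion.

If $V(\mu)=\mu$, take $d=1$. The argument then involves only Poisson variables and does not require $\vartheta$ to be fixed. The right side of (\ref{size}) equals $z^2(1+10\vep_a)/(\vep_a\vep_r)$, and the second assertion follows.

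\end{document}
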